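# Fourth-Root Lower Bounds for Kernel Metrics Maximized over Monotone Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive definite kernel defines a distance between probability measures through their Hilbert space embeddings. To avoid choosing the kernel, Sriperumbudur, Gretton, Fukumizu, Schölkopf and Lanckriet proposed to maximize this distance over a family of kernels. The resulting metric is estimated at the rate $n^{-1/2}$ for the Gaussian, Laplacian and radial basis families. All these kernels decrease along every ray from the origin. We ask how much of this rate survives when the maximum is taken over all translation invariant kernels on $\mathbb R^d$ with this property.

We present three results. First, the worst-case error of the empirical measure lies between $c(d/n)^{1/4}n^{-C/d}$ and $C(d/n)^{1/4}$ whenever $n\ge d\log^2d$. Its order is therefore exactly $(d/n)^{1/4}$ if also $d\ge\log n$. Second, $\sqrt n$-consistency holds only on the line. Up to a logarithmic factor, the error is at least $n^{-3/8}$ in the plane and $n^{-1/3}$ in three dimensions. Third, no other estimator of the measure has a better rate, and in high dimensions no estimator of the distance gains more than a factor $(\log n)^{1/4}$. The lower bounds rest on a method for turning a Riesz product into a monotone kernel.

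## 1. Introduction

Let $k(x,y)=\psi(x-y)$ be a continuous positive definite kernel on $\mathbb R^d$. The distance between the embeddings of two probability measures in its reproducing kernel Hilbert space is given by
$$\gamma_k^2(\mathbb P,\mathbb Q)=\iint\psi(x-y)\,d(\mathbb P-\mathbb Q)(x)\,d(\mathbb P-\mathbb Q)(y).$$
Sriperumbudur et al. (2010) determined when $\gamma_k$ is a metric. They also showed that a given kernel can place very different distributions close together. In their Section 6 they therefore considered
$$\gamma(\mathbb P,\mathbb Q)=\sup\{\gamma_k(\mathbb P,\mathbb Q):k\in\mathcal K\}\tag{1}$$
for a family $\mathcal K$, and proposed its analysis as future work.

A larger family detects more differences, but makes $\gamma$ harder to estimate from $n$ samples. The following is known.

- **Small families.** The empirical estimator is $\sqrt n$-consistent for families of finite pseudo-dimension and their mixtures (Sriperumbudur et al., 2009). Sriperumbudur (2016, Theorem 3.3) obtained this rate under an entropy condition. Related bounds are due to Srebro and Ben-David (2006), Ying and Campbell (2010), and Ni and Huo (2024).
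- **The largest family.** If every $\psi$ with $\psi(0)\le1$ is allowed, then $\gamma$ is the uniform distance between characteristic functions. The empirical estimator is then inconsistent (Sriperumbudur et al., 2010, Section 1 and Corollary 4).
- **Lower bounds.** The minimax lower bounds of Tolstikhin et al. (2016, 2017) and Cribeiro-Ramallo et al. (2026) concern a fixed kernel and have order $n^{-1/2}$.

A natural family lies between the two extremes. We call $\psi$ *monotone* if $\lambda\mapsto\psi(\lambda x)$ is nonincreasing on $[0,\infty)$ for every $x$. Equivalently, widening the bandwidth never makes two points less similar. The Gaussian, Laplacian, Matérn, inverse multiquadratic and $B_{2n+1}$-spline kernels are monotone. Mixtures and linear changes of variable preserve the property. From now on, $\gamma$ denotes (1) for
$$\mathcal K=\{\psi:\mathbb R^d\to\mathbb R\ \text{continuous, positive definite and monotone},\ \psi(0)\le1\}.$$
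We study
$$R(n,d):=\sup_{\mathbb P}\ \mathbb E\,\gamma(\mathbb P_n,\mathbb P),$$
where $\mathbb P_n$ is the empirical measure of $n$ independent draws from $\mathbb P$.

### 1.1 Contributions

#### 1.1.1 How slow can the convergence be?

A short smoothing argument gives $R(n,d)\le C(d/n)^{1/4}$. The argument treats each ray separately, and on the line it misses the true rate by a polynomial factor. Our main result, Theorem 3, shows that in high dimensions it is nevertheless sharp in both $n$ and $d$. In a fixed dimension its exponent is within $C/d$ of the truth.

#### 1.1.2 When is $\sqrt n$-consistency preserved?

Theorem 4 shows that it is preserved for $d=1$ and fails polynomially for every $d\ge2$. The counterexamples are uniform distributions on explicit finite sets.

#### 1.1.3 Can another estimator do better?

Theorem 6 extends the lower bounds to all estimators of $\mathbb P$. In high dimensions it also covers all estimators of the number $\gamma(\mathbb P,\mathbb Q)$.

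### 1.2 Definitions and notation

The letters $c,C$ denote positive absolute constants whose values may change. The Fourier transform is $\widehat\nu(\omega)=\int e^{-i\omega^Tx}\,d\nu(x)$. For a finite signed measure $\mu$, put
$$\|\mu\|_\psi^2=\iint\psi(x-y)\,d\mu(x)\,d\mu(y),\qquad\|\mu\|=\sup_{\psi\in\mathcal K}\|\mu\|_\psi.$$
Thus $\gamma(\mathbb P,\mathbb Q)=\|\mathbb P-\mathbb Q\|$, and $\|\cdot\|$ is a norm bounded by the total variation norm. The family $\mathcal K$ is separable under locally uniform convergence, so the suprema below are measurable.

**Random signs.** Unless they are specified, $\varepsilon_i$ are independent uniform signs. For $X_1,\dots,X_n$ drawn independently from $\mathbb P$, symmetrization (van der Vaart and Wellner, 1996, Section 2.3) gives
$$\frac1{2n}\Big(\mathbb E\Big\|\sum_i\varepsilon_i\delta_{X_i}\Big\|-\sqrt n\Big)\le\mathbb E\,\gamma(\mathbb P_n,\mathbb P)\le\frac2n\,\mathbb E\Big\|\sum_i\varepsilon_i\delta_{X_i}\Big\|.\tag{2}$$

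**Elementary properties of $R$.** A two-point distribution gives $R(n,d)\ge cn^{-1/2}$. The function $R$ is nonincreasing in $n$, since $\mathbb P_{n+1}$ is the average of its leave-one-out versions. It is nondecreasing in $d$, since kernels can be composed with coordinate projections.

**Bumps.** We write $\Delta(u)=\prod_{l=1}^d(1-2|u_l|)_+$. This function is positive definite, monotone and log-concave.

## 2. Riesz Products and Monotone Kernels

By (2), a lower bound requires a kernel whose values $\psi(x_i-x_j)$ correlate with $\varepsilon_i\varepsilon_j$. The classical tool for prescribing values of a positive definite function is the Riesz product (Zygmund, 1959, Chapter V).

Let $T_n$ be the set of $t\in\{-1,0,1\}^n$ with $\sum_it_i=0$. The *order* $|t|$ is the number of nonzero entries of $t$, and it is even. Put $x_t=\sum_it_ix_i$ and $\varepsilon_t=\prod_{i:t_i\ne0}\varepsilon_i$. For $0<\eta\le1/2$, define
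$$\nu=\sum_{t\in T_n}\eta^{|t|}\varepsilon_t\,\delta_{x_t}.\tag{3}$$
This measure is symmetric, and
$$\widehat\nu(\omega)=\frac1{2\pi}\int_0^{2\pi}\prod_{i=1}^n\big(1+2\eta\varepsilon_i\cos(\theta+\omega^Tx_i)\big)\,d\theta\ge0.$$
Its terms of order two place the weight $\eta^2\varepsilon_i\varepsilon_j$ at $x_i-x_j$. The following example shows that an arbitrarily small departure from monotonicity already destroys consistency.

**Example 1 (Almost monotone kernels).** Let $d\ge2$ and let $\mathbb P$ have a density. Form $\nu$ from a sample $x_1,\dots,x_n$, with all signs positive, and put $\psi=\nu*\Delta(\cdot/h)$.

Almost surely, the points $x_t$ with $t\ne0$ are nonzero and lie on distinct rays. For small $h$, each ray therefore meets at most one bump besides the central one. Hence $\psi(0)=1$, and the total increase of $\psi$ along any ray is at most $\eta^2$.

We have $\|\mathbb P_n\|_\psi\ge\eta$, whereas $\|\mathbb P\|_\psi\to0$ as $h\to0$ by dominated convergence. If such kernels are admitted in (1), the distance from $\mathbb P_n$ to $\mathbb P$ is at least $\eta$ for every $n$.

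To obtain an exactly monotone kernel, we add kernels that fall steeply wherever a bump rises. The next lemma shows that a steep fall has only a logarithmic cost.

**Lemma 1 (Cliffs).** *Let $0<b\le s$. There is an even Lipschitz positive definite function $\varphi_{s,b}$ on $\mathbb R$ such that $\varphi_{s,b}(0)\le C\log(2s/b)$ and*
$$-\varphi_{s,b}'(x)\ge\frac1{2b}e^{-|x-s|/b},\qquad x>0.$$

**Proof.** Let $e_r(x)=e^{-|x|/r}$, $v=\mathbb 1_{[-s,s]}*e_b/(2b)$ and $J=\lceil\log_2(s/b)\rceil$. Put
$$\varphi_{s,b}=v+3\sum_{j=0}^Je_{2^jb}.$$
Then $\varphi_{s,b}(0)\le3J+4$. For $x>0$,
$$-v'(x)=\frac{e^{-|x-s|/b}-e^{-(x+s)/b}}{2b}.$$
The negative term is outweighed by $-3e_b'(x)$, which proves the derivative bound.

For positive definiteness, note that
$$|\widehat v(\omega)|\le\frac{2\min(s,1/|\omega|)}{1+b^2\omega^2},\qquad\widehat{e_r}(\omega)=\frac{2r}{1+r^2\omega^2}.$$
If $|\omega|\ge1/b$, take $r=b$. If $|\omega|\le1/(2^Jb)$, take $r=2^Jb$. Otherwise take $r=2^jb$ with $1\le r|\omega|\le2$. In each case $3\widehat{e_r}(\omega)\ge|\widehat v(\omega)|$. ∎

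A single cliff $x\mapsto\varphi_{s,b}(x_l)$ serves all the bumps on the hyperplanes $x_l=\pm s$, however many there are. The following proposition accounts for the total cost.

**Proposition 2 (Making a kernel monotone).** *Let $g:\mathbb Z^d\to\mathbb R$ be even and vanish for $\|z\|_1>D$, where $D\ge\max(d,2)$. Suppose that $\sum_zg(z)\delta_z$ has a nonnegative Fourier transform. Fix $\tau\ge0$, an integer $1\le N\le d$, and weights $w(l,s)\ge0$ for $1\le l\le d$ and $s=1,2,\dots$.*

*Suppose that each $z\ne0$ with $|g(z)|>\tau$ has a set $I$ of nonzero coordinates such that $|I|\in\{1,N\}$ and*
$$|I|^2\,w(l,|z_l|)\,|z_l|\ge|g(z)|\,\|z\|_1\quad\text{for all }l\in I.\tag{4}$$
*Then, for all finite sequences $x_i\in\mathbb Z^d$ and $a_i\in\mathbb R$,*
$$\sum_{i,j}a_ia_j\,g(x_i-x_j)\le C\Big(g(0)+\tau D+\log D\sum_{l,s}w(l,s)\Big)\Big\|\sum_ia_i\delta_{x_i}\Big\|^2.\tag{5}$$

**Proof.** The function $\psi_0=\sum_zg(z)\Delta(\cdot-z)$ is positive definite and agrees with $g$ on $\mathbb Z^d$. Define
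$$\psi(x)=\psi_0(x)+36\tau D\,e^{-\|x\|_1/(2D)}+24\sum_l\sum_{s\le D}w(l,s)\big(\varphi_{s,1}+\varphi_{s,1/N}\big)(x_l).$$
The added terms are positive definite, so the left side of (5) is at most $\|\sum_ia_i\delta_{x_i}\|_\psi^2$. By Lemma 1, $\psi(0)$ is at most $C$ times the bracket in (5). It remains to show that $\psi$ is monotone.

Write $\partial f(x)=\frac d{d\lambda}f(\lambda x)|_{\lambda=1}$. Along each ray, $\psi$ is continuous and piecewise continuously differentiable, so it suffices to show $\partial\psi\le0$ away from the break points. Every added term is monotone, and so is the central bump $g(0)\Delta$. We may therefore assume that $x=z+u$, where $z\ne0$, $g(z)\ne0$ and $\|u\|_\infty\le1/2$. Then
$$\partial\psi_0(x)\le2|g(z)|\sum_l|x_l|\prod_{l'\ne l}(1-2|u_{l'}|)\le6|g(z)|\,\|x\|_1e^{-2\|u\|_1}.\tag{6}$$

Suppose that $|g(z)|\le\tau$. Since $\|x\|_1\le2D$, the exponential term contributes at most $-18\tau\|x\|_1/e$ to $\partial\psi(x)$. This outweighs (6).

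Suppose that $|g(z)|>\tau$. Since $\|x\|_1\le\|z\|_1e^{\|u\|_1}$, the bound (6) is at most $6|g(z)|\|z\|_1e^{-\|u\|_1}$. For $l\in I$ we have $|x_l|\ge|z_l|/2$. By Lemma 1 and (4), the cliffs $\varphi_{|z_l|,1/|I|}(x_l)$ contribute to $-\partial\psi(x)$ at least
$$6|I|\sum_{l\in I}w(l,|z_l|)|z_l|e^{-|I||u_l|}\ \ge\ 6|g(z)|\|z\|_1\cdot\frac1{|I|}\sum_{l\in I}e^{-|I||u_l|}.$$
By Jensen's inequality the last average is at least $e^{-\|u\|_1}$. Hence $\partial\psi(x)\le0$. ∎

**Remark.** The kernel just constructed is nonnegative, because it decreases to a nonnegative limit along each ray. Multiplying it by $\Delta(\cdot/h)$ and letting $h\to\infty$ shows that compactly supported monotone kernels suffice in (5). These kernels are characteristic (Sriperumbudur et al., 2010, Corollary 10).

## 3. Rates of Convergence

Table 1 summarizes the results of this section. The proofs are given in Section 3.3.

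| Regime | Lower bound on $R(n,d)$ | Upper bound | Reference |
|---|---|---|---|
| $d=1$ | $n^{-1/2}$ | $n^{-1/2}$ | Theorem 4 |
| $d=2$ | $n^{-3/8}(\log n)^{-1/2}$ | $n^{-1/4}$ | Theorems 3, 4 |
| $d\ge3$ | $n^{-1/3}(\log n)^{-1/2}$ | $(d/n)^{1/4}$ | Theorems 3, 4 |
| $n\ge d\log^2d$ | $(d/n)^{1/4}n^{-C/d}$ | $(d/n)^{1/4}$ | Theorem 3 |
| $d\log^2d\le n\le e^d$ | $(d/n)^{1/4}$ | $(d/n)^{1/4}$ | Theorem 3 |

*Table 1: Summary of the rates, up to absolute constants.*

### 3.1 The exponent $1/4$ cannot be improved

**Theorem 3 (Fourth-root rate).** *For all positive integers $d$ and $n$ with $n\ge d\log^2d$,*
$$c\,(d/n)^{1/4}\,n^{-C/d}\ \le\ R(n,d)\ \le\ C\,(d/n)^{1/4}.$$
*The upper bound holds for every $n$. In particular, $R(n,d)$ has order $(d/n)^{1/4}$ when $d\log^2d\le n\le e^d$.*

Thus, for $d\ge2$ and $e^{-d/8}\le\epsilon\le c(\log d)^{-1/2}$, the number of samples needed for accuracy $\epsilon$ has order $d/\epsilon^4$. For the Gaussian family it has order $1/\epsilon^2$.

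The construction balances two constraints. A grid of side $e^L$ has room for the Riesz product (3) when $\eta^2n\lesssim dL$. A cliff of height $\eta^2$ on this grid costs about $\eta^2L$, which must stay bounded. Together these suggest $\eta^4\approx d/n$.

The difficulty is that the product has exponentially many bumps. We choose the distribution so that every bump of significant height lies on one of a small number of hyperplanes, none of which passes close to the origin.

### 3.2 Low dimensions

The constant in the exponent of Theorem 3 is large, so that theorem says little about small $d$. A second construction covers this case.

**Theorem 4 ($\sqrt n$-consistency holds only on the line).** *For $n\ge2$,*

1. *$cn^{-1/2}\le R(n,1)\le Cn^{-1/2}$;*
2. *$R(n,2)\ge c\,n^{-3/8}(\log n)^{-1/2}$;*
3. *$R(n,d)\ge c\,n^{-1/3}(\log n)^{-1/2}$ for every $d\ge3$.*

Both theorems also describe the two-sample estimator $\gamma(\mathbb P_n,\mathbb Q_n)$. Its worst-case mean absolute error is at most $2R(n,d)$ by the triangle inequality. It is at least $R(n,d)$ by Jensen's inequality, applied with $\mathbb P=\mathbb Q$.

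### 3.3 Proofs

We begin with the upper bound, in a weighted form that Section 4 will need. It combines the classical bound on the sine integral with the chaos estimates used by Ying and Campbell (2010) and Sriperumbudur (2016).

**Lemma 5.** *For all $x_1,\dots,x_n\in\mathbb R^d$ and $a\in\mathbb R^n$,*
$$\mathbb E\Big\|\sum_i\varepsilon_ia_i\delta_{x_i}\Big\|^2\le C\sqrt d\,\|a\|_1\|a\|_2.$$

**Proof.** By Bochner's theorem, each $\psi\in\mathcal K$ has the form $\int\cos(\omega^Tx)\,d\Lambda(\omega)$, where $\Lambda\ge0$ has mass at most one. Let $h=e^{-L}$ with $L\ge1$. By monotonicity,
$$L\big[\psi((1-h)x)-\psi((1+h)x)\big]\le\int_h^1\frac{\psi((1-s)x)-\psi((1+s)x)}s\,ds.$$
The right side equals
$$2\int\sin(\omega^Tx)\int_h^1\frac{\sin(s\,\omega^Tx)}s\,ds\,d\Lambda(\omega).$$
It is at most $4$, because the inner integral is bounded by $2$ in absolute value. Hence $\psi$ is uniformly within $4/L$ of
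$$\frac1{2h}\int_{1-h}^{1+h}\psi(\lambda x)\,d\lambda=\int\chi(\omega^Tx)\,d\Lambda(\omega),\qquad\chi(s)=\cos s\,\frac{\sin hs}{hs}.$$

The function $\chi$ is $1$-Lipschitz and satisfies $|\chi(s)|\le1/(h|s|)$. For $0<r\le2$, setting it to zero outside $|s|\le2/(hr)$ changes it by at most $r/2$. The truncated function is a difference of two nondecreasing functions bounded by $C/(hr)$. By Lemma 8, the class $\{x\mapsto\chi(\omega^Tx):\omega\in\mathbb R^d\}$ therefore satisfies $\log\mathcal N(r)\le Cd\log(C/(hr))$. Lemma 7 now gives
$$\mathbb E\Big\|\sum_i\varepsilon_ia_i\delta_{x_i}\Big\|^2\le\frac{4\|a\|_1^2}L+CdL\|a\|_2^2.$$
Take $L=\|a\|_1/(\sqrt d\,\|a\|_2)$ if this is at least one. Otherwise the trivial bound $\|a\|_1^2$ suffices. ∎

**Proof (Theorem 3).** The upper bound follows from (2) and Lemma 5.

For the lower bound we may assume that $d\ge d_0$, a large absolute constant. Smaller $d$ are covered by $R(n,d)\ge cn^{-1/2}$ once $C\ge d_0/4$. Since $R$ is nonincreasing in $n$, we may also assume that $n\ge1600\,d\log^2d$.

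*Step 1: Parameters.* Put
$$A=\lceil n^{8000/d}\rceil,\qquad L=\frac1A\sqrt{\frac nd},\qquad\eta^2=\frac{dL}{100n}=\frac1{100A^2L},\qquad\kappa=\frac{\log n}{\log(1/\eta)}.$$
Thus $A\ge2$ and $\eta^\kappa=1/n$. If $d_0$ is large enough, then
$$L\ge10\log n,\qquad d\log\frac L{\log n}\ge260\log n,\qquad d\ge2080\kappa,\qquad d\log A\ge500\kappa\log n.\tag{7}$$
To check this, consider two cases.

- If $n\ge d^2$, then $A\le n^{1/8}$. Hence $L\ge n^{1/8}$ and $\kappa\le16$, and (7) follows.
- If $n<d^2$, then $A=2$ and $L\ge20\log d\ge10\log n$. Also $\kappa\le\log n\le2\log d$, and (7) follows again.

By enlarging $d_0$ we can make $L$ and $\eta^2n=dL/100$ as large as we wish. In particular, we may assume that $\eta\le14^{-16}$ and $\kappa\ge2$. Finally, let $W=A\lceil e^L/A\rceil$, so that $e^L\le W\le2e^L$.

*Step 2: The distribution.* Let $X\in\{1,\dots,W\}^d$ have independent coordinates of three kinds.

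- There are $\lfloor d/4\rfloor$ *coarse* coordinates, each uniform on $\{W/A,2W/A,\dots,W\}$.
- For each $j=1,\dots,8$ there are $r=\lceil64\kappa\rceil$ *table* coordinates of level $j$. Such a coordinate $l$ equals $\xi_l(H_l)$, where $H_l$ is uniform on $\{1,\dots,m_j\}$ and $m_j=\lceil\eta^{-(j+1)/4}\rceil$.
- The remaining *fine* coordinates are uniform on $\{1,\dots,W\}$.

By (7) we have $8r\le d/4$, so at least $d/2$ coordinates are fine. The table entries $\xi_l(1),\dots,\xi_l(m_j)$ are drawn once, independently and uniformly from $\{1,\dots,W\}$. Given the tables, let $\mathbb P$ be the law of $X$.

Draw $X_1,\dots,X_n$ from $\mathbb P$, form the measure (3) with random signs, and put $g(z)=\nu(\{z\})$. Then $\|X_t\|_1\le|t|dW\le D:=ndW$, and $\log D\le3L$. Until the last step, probabilities include the randomness of the tables.

*Step 3: The fine coordinates control the heights of the bumps.* Let $K=dL/(20\log n)\ge2$. For $t\ne t'$, the fine coordinates give
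$$\Pr(X_t=X_{t'})\le W^{-d/2}\le e^{-dL/2}.\tag{8}$$
There are at most $(2n+1)^{2K}\le e^{dL/5}$ pairs $t,t'$ of order at most $K$. With probability at least $0.9$, the points $X_t$ with $|t|\le K$ are therefore distinct.

Let $g_>$ be the part of $g$ that comes from orders above $K$. At most $2^p$ vectors $t$ share a given support of size $p$. Grouping the terms by support and applying Lemma 9 gives
$$\big(\mathbb E_\varepsilon\,g_>(z)^4\big)^{1/2}\le\sum_{|t|>K}(6\eta^2)^{|t|}\,\mathbb 1\{X_t=z\}.$$
Square this, sum over $z$, and use (8) for the off-diagonal terms. We obtain
$$\mathbb E\sum_zg_>(z)^4\le\sum_{p>K}\frac{(72\eta^4n)^p}{p!}+(1+12\eta^2)^{2n}e^{-dL/2}.$$
The second term is at most $e^{-dL/4}$. Since $72\eta^4n\le d/500$, the first is at most
$$\sum_{p>K}\Big(\frac d{100p}\Big)^p\le2\Big(\frac{\log n}L\Big)^K\le2e^{-13L},$$
where the last inequality uses (7). By Markov's inequality, $\max_z|g_>(z)|\le e^{-3L}$ with probability at least $0.9$.

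Put $\tau=2e^{-3L}$. On these two events,
$$z\ne0,\ |g(z)|>\tau\ \Longrightarrow\ z=X_t\text{ for some }t\ne0\text{ with }\eta^{|t|}>e^{-3L}\text{ and }|g(z)|\le2\eta^{|t|}.\tag{9}$$
Moreover $e^{-3L}\le\eta^2/2$, so
$$g(0)\le2,\qquad\sum_{i,j}\varepsilon_i\varepsilon_j\,g(X_i-X_j)\ge\tfrac12\eta^2n^2.\tag{10}$$

*Step 4: The coarse coordinates cover orders up to $20\kappa$.* Let $a=\lfloor d/4\rfloor$ and $N=\lceil a/10\rceil\ge d/50$. For $t\ne0$, each coarse coordinate of $X_t$ vanishes with probability at most $1/A$, independently of the others. The probability that fewer than $N$ of them are nonzero is at most
$$\sum_{i<a/10}\binom aiA^{-(a-i)}\le2^{0.47a}A^{-0.9a}\le A^{-d/12}\le n^{-41\kappa}.$$
There are at most $n^{40\kappa}$ vectors of order at most $20\kappa$. With probability at least $0.9$, every $X_t$ with $2\le|t|\le20\kappa$ therefore has at least $N$ nonzero coarse coordinates.

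For each coarse $l$ and each integer $v\ge1$, set
$$w(l,vW/A)=80000\,\eta^2A\,2^{-v/A}/d.$$
Let $z=X_t$ be as in (9), with $p=|t|\le20\kappa$. A nonzero coarse coordinate has $|z_l|=vW/A$ with $1\le v\le pA$. Since $p\eta^p\le16\eta^22^{-p}$,
$$N^2w(l,|z_l|)|z_l|\ge32\eta^22^{-p}dW\ge2\eta^p\,pdW\ge|g(z)|\|z\|_1.$$
This is (4) with $|I|=N$. These weights sum to at most $C\eta^2A^2\le C/L$.

*Step 5: The table coordinates cover the remaining orders.* Let $p>20\kappa$ satisfy $\eta^p>e^{-3L}$. Then $1<p\le3L\le\eta^{-2}$, so there is a level $j\le8$ with $\eta^{-(j-1)/4}<p\le\eta^{-j/4}$. For this level,
$$p/m_j\le\eta^{1/4},\qquad m_j/p\le2\eta^{-1/2}.\tag{11}$$
The first inequality will keep $X_t$ away from a coordinate hyperplane. The second will keep the number of cliffs small.

Fix $t$ of order $p$ and a coordinate $l$ of level $j$. The $p$ sample points involved in $t$ select $p$ independent positions in the table $\xi_l$. We use the counting argument familiar from sparse parity-check codes (Gallager, 1963).

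- If no position is selected exactly once, then at least $p/2$ selections repeat an earlier one. This has probability at most $2^p(p/m_j)^{p/2}\le2^p\eta^{p/8}$.
- If some position is selected exactly once, condition on all other table entries. Since $W\ge\eta^{-p/8}$, the probability that $|(X_t)_l|\le\eta^{p/8}W$ is then at most $3\eta^{p/8}$.

Hence
$$\Pr\big(|(X_t)_l|\le\eta^{p/8}W\big)\le3^p\eta^{p/8}\le\eta^{p/16}.$$
This happens for all $r$ coordinates of the level with probability at most $\eta^{pr/16}\le n^{-4p}$. There are at most $(2n)^p$ vectors of order $p$. With probability at least $0.9$, every $t$ of the orders under consideration therefore has a coordinate $l$ of its level with $|(X_t)_l|>\eta^{p/8}W$.

By (11), the number of signed sums of $p$ entries of $\xi_l$, with repetition allowed, is at most
$$\binom{2m_j+p-1}p\le\big(e(1+2m_j/p)\big)^p\le(14\eta^{-1/2})^p.$$
For each order $p\le n$ under consideration, each $l$ of its level, and each nonzero absolute value $s$ of such a sum, add $2pd\,\eta^{7p/8}$ to $w(l,s)$. If $z=X_t$ is as in (9) and has order $p$, then the coordinate found above satisfies
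$$w(l,|z_l|)|z_l|\ge2\eta^p\,pdW\ge|g(z)|\|z\|_1.$$
This is (4) with $|I|=1$.

Each pair $(l,p)$ adds a total weight of at most
$$2pd\,(14\eta^{1/8})^p\eta^{p/4}\le2n^2\eta^{5\kappa}=2n^{-3}.$$
There are at most $n^2$ such pairs, so these weights sum to at most $2/n\le2/L$. All weights not yet assigned are zero.

*Step 6: Conclusion.* The four events above hold together with probability at least $0.6$. Fix tables for which their conditional probability is at least $0.6$.

On these events, Proposition 2 applies. The bracket in (5) is at most $C$, because $g(0)\le2$, $\tau D\le1$, $\log D\le3L$ and $\sum w\le C/L$. By (10),
$$\mathbb E\Big\|\sum_i\varepsilon_i\delta_{X_i}\Big\|\ge c\eta n.$$
Since $\eta^2n$ is large, (2) gives $R(n,d)\ge c\eta$. Finally,
$$\eta=\frac{(d/n)^{1/4}}{10\sqrt A}\ge\frac1{15}(d/n)^{1/4}n^{-4000/d}.\qquad∎$$

**Proof (Theorem 4).** *Part 1.* On the line, each $\psi\in\mathcal K$ has the form $\psi(\infty)+\int\mathbb 1\{|x|<r\}\,d\mu(r)$, where $\mu\ge0$ has mass at most $2$. The indicators form a VC class. Lemmas 7 and 8 give $\mathbb E\|\sum_i\varepsilon_i\delta_{x_i}\|^2\le Cn$, and (2) gives the upper bound. The lower bound was noted in Section 1.2.

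*Parts 2 and 3.* It suffices to treat $d\in\{2,3\}$ and $n\ge16$. We use $M$ groups of $m$ points, with $m=M^3$ if $d=2$ and $m=M^2$ if $d=3$. Take the largest $M$ with $Mm\le n$. Then $M\ge2$ and $n\le16Mm$.

Let $B=2m+1$ and $U=B^M$. For $1\le s\le M$ and $1\le j\le m$, put
$$x_{s,j}=\begin{cases}\big(U3^{s-1},\ jB^{s-1}\big),&d=2,\\[2pt]\big(U^2s,\ U3^{s-1},\ jB^{s-1}\big),&d=3.\end{cases}$$

Let $\mu_s=\sum_j\varepsilon_{s,j}\delta_{x_{s,j}}$ and $\eta=(C_1m\log m)^{-1/2}$, where $C_1\ge16$ is a large absolute constant. Then $\eta M\le1/4$. By Lemma 10, with probability at least $1/2$ we have $\|\widehat{\mu_s}\|_\infty\le1/(2\eta)$ for all $s$. We work on this event.

Form a Riesz product with one factor for each group:
$$\nu=\sum_{t\in T_M}\eta^{|t|}\,\mu_1^{(t_1)}*\cdots*\mu_M^{(t_M)}.$$
Here $\mu^{(1)}=\mu$, $\mu^{(0)}=\delta_0$, and $\mu^{(-1)}$ is the reflection of $\mu$. Then
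$$\widehat\nu=\frac1{2\pi}\int_0^{2\pi}\prod_s\big(1+2\eta\,\mathrm{Re}(e^{i\theta}\widehat{\mu_s})\big)\,d\theta\ge0.$$

Put $g(z)=\nu(\{z\})$. Expansions in base $B$ with digits in $[-m,m]$ are unique, so the last coordinate distinguishes all the atoms in this sum. An atom $z$ that comes from $t$ therefore has $|g(z)|=\eta^{|t|}$.

The last coordinate of this atom has absolute value below $U/2$. Its next-to-last coordinate is $Ub_t$, where $b_t=\sum_st_s3^{s-1}$. We have $|b_t|<U/2$, and $b_t\ne0$ for $t\ne0$. It follows that $g(0)=1$ and that $g$ vanishes on nonzero differences within a group. Between groups,
$$g(x_{s,j}-x_{s',j'})=\eta^2\varepsilon_{s,j}\varepsilon_{s',j'}.$$
The left side of (5), with coefficients $\varepsilon_{s,j}$, is thus at least $\eta^2(Mm)^2/2$.

We apply Proposition 2 with $\tau=0$, $N=1$ and $D=2M^2U^2$, so that $\log D\le CM\log m$. The first nonzero coordinate $z_l$ of any nonzero atom satisfies $\|z\|_1\le2|z_l|$. To obtain (4), it therefore suffices that $w(l,|z_l|)\ge2\eta^{|t|}$.

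If $d=2$, add $2\eta^{|t|}$ to $w(1,U|b_t|)$ for each $t\ne0$. Then
$$\log D\sum w\le CM\log m\sum_{p\ge2}(2\eta M)^p\le CM^3/m=C.$$

If $d=3$, the first coordinate of the atom is $U^2v_t$, where $v_t=\sum_sst_s$ and $|v_t|\le|t|M$. The weights
$$w(1,U^2v)=2\eta^{\max(2,\,v/M)},\qquad v\ge1,$$
cover every $t$ with $v_t\ne0$. They sum to at most $C\eta^2M$.

A nonzero $t$ with $v_t=0$ has order $p\ge4$. There are at most $(2M)^{p-1}$ such vectors of order $p$, since the last signed index is determined by the others. For each of them, add $2\eta^p$ to $w(2,U|b_t|)$. These weights sum to at most $C\eta^4M^3\le C\eta^2M$. Hence
$$\log D\sum w\le CM^2/m=C.$$

In both cases, Proposition 2 gives $\mathbb E\|\sum_{s,j}\varepsilon_{s,j}\delta_{x_{s,j}}\|\ge c\eta Mm$.

Now let $\mathbb P$ be uniform on the points $x_{s,j}$, and write $\sum_{i\le n}\varepsilon_i\delta_{X_i}=\sum_{s,j}Y_{s,j}\delta_{x_{s,j}}$. The joint law of the $Y_{s,j}$ is invariant under changes of sign. Their common mean absolute value is at least the probability that a given point is drawn exactly once, which is at least $c$. Jensen's inequality, applied to the absolute values, gives $\mathbb E\|\sum_i\varepsilon_i\delta_{X_i}\|\ge c\eta n$.

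For large $n$, (2) yields $R(n,d)\ge c\eta$, which is the assertion. The remaining $n$ are covered by $R(n,d)\ge cn^{-1/2}$. ∎

## 4. Lower Bounds for All Estimators

So far we have considered only empirical measures. The next result shows that the slow rate is a property of the metric itself. Part 1 is a standard ghost-sample argument. Part 2 follows the reduction that Niles-Weed and Rigollet (2022) introduced for Wasserstein distances.

**Theorem 6 (Minimax bounds).**

1. *Every estimator $\widehat{\mathbb P}$ based on $n$ samples satisfies $\sup_{\mathbb P}\mathbb E\,\gamma(\widehat{\mathbb P},\mathbb P)\ge R(n,d)/4$.*
2. *Let $n\ge C$ and $d\log^2d\le n\le e^d$. Every estimator $\widehat\gamma$ based on $n$ samples from each of $\mathbb P$ and $\mathbb Q$ satisfies*
$$\sup_{\mathbb P,\mathbb Q}\mathbb E\,|\widehat\gamma-\gamma(\mathbb P,\mathbb Q)|\ge c\Big(\frac d{n\log n}\Big)^{1/4}.$$

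**Proof.** *Part 1.* Draw $Z_1,\dots,Z_{2n}$ from any $\mathbb P$, and let $\mathbb Q$ be their empirical measure. Sample $n$ times from $\mathbb Q$ by choosing uniform indices. At least $n$ indices remain unused. Replace the points at $n$ of these indices by fresh draws from $\mathbb P$, and call the result $\mathbb Q'$.

The pairs $(\widehat{\mathbb P},\mathbb Q)$ and $(\widehat{\mathbb P},\mathbb Q')$ have the same law. With $\mathbb P_n'$ an independent copy of $\mathbb P_n$, it follows that
$$2\,\mathbb E\,\gamma(\widehat{\mathbb P},\mathbb Q)\ge\mathbb E\,\gamma(\mathbb Q,\mathbb Q')=\tfrac12\mathbb E\,\gamma(\mathbb P_n,\mathbb P_n')\ge\tfrac12\mathbb E\,\gamma(\mathbb P_n,\mathbb P).$$

*Part 2.* Fix a small absolute constant $\theta$, and let $M$ be as in Lemma 11. Put $M'=\lfloor M/576\rfloor$ and $\rho=(d/M)^{1/4}$. For large $n$ we have $n\le M'\le n^2\le e^{2d}$. Theorem 3 then provides $\mathbb P$ with $\mathbb E\,\gamma(\mathbb P_{M'},\mathbb P)\ge c\rho$, where $c$ does not depend on $\theta$.

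Draw $Z_1,\dots,Z_M$ from $\mathbb P$. For a probability vector $q$ as in Lemma 11, put $a_i=q_i-1/M$ and
$$\Gamma=\gamma\Big(\sum_iq_i\delta_{Z_i},\ \frac1M\sum_i\delta_{Z_i}\Big)=\Big\|\sum_ia_i(\delta_{Z_i}-\mathbb P)\Big\|.$$

If $\|a\|_1\le2\theta$, symmetrization and Lemma 5 give $\mathbb E\,\Gamma\le C\sqrt\theta\,\rho$.

If $\|a\|_1\ge1/2$, the entries with $a_i\ge1/(8M)$ sum to at least $1/8$. Since $\|a\|_2^2\le9/M$, there are at least $M'$ of them. Integrate out all but $M'$ such terms, and average over permutations of the terms that remain. By Jensen's inequality,
$$\mathbb E\,\Gamma\ge\frac{M'}{8M}\,\mathbb E\,\gamma(\mathbb P_{M'},\mathbb P)\ge c_1\rho,$$
with $c_1$ absolute. Changing $Z_i$ changes $\Gamma$ by at most $2|a_i|$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Gamma\le C/M=o(\rho^2)$.

Given $n$ samples from $q$, map each index $i$ to $Z_i$. Simulate a second sample from $M^{-1}\sum_i\delta_{Z_i}$, and declare $\|a\|_1\ge1/2$ when $\widehat\gamma\ge c_1\rho/2$. Let $\mathcal R$ be the worst-case risk of $\widehat\gamma$. By the inequalities of Markov and Chebyshev, the two worst-case error probabilities of this test sum to at most
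$$C\sqrt\theta+o(1)+C\mathcal R/\rho.$$
For small $\theta$ and large $n$, Lemma 11 forces $\mathcal R\ge c\rho$. ∎

## 5. Conclusion and Discussion

We have examined how far the supremum in (1) can be extended beyond the families of Sriperumbudur et al. (2010). Over all monotone kernels, $\sqrt n$-consistency is lost in every dimension above one, and the sharp rate in high dimensions is $(d/n)^{1/4}$. If an arbitrarily small total increase along rays is allowed, consistency itself is lost for $d\ge2$.

Some questions remain open. We have not determined the exponent in any fixed dimension $d\ge2$. Writing $\alpha_d=\liminf_n\log(1/R(n,d))/\log n$, our results give
$$\alpha_1=\tfrac12,\qquad\tfrac14\le\alpha_2\le\tfrac38,\qquad\tfrac14\le\alpha_d\le\min\Big(\tfrac13,\ \tfrac14+\tfrac Cd\Big)\quad(d\ge3).$$
Theorem 3 also leaves the narrow range $d\le n<d\log^2d$ unresolved. Finally, our kernels have star-shaped superlevel sets that need not be convex. We do not know whether requiring convex superlevel sets restores a rate close to $n^{-1/2}$.

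## Appendix A. Supplementary Results

We collect the published results used in the proofs. For a class $\mathcal F$ of functions, $\mathcal N(r)$ is the supremum, over finitely supported probability measures, of its $L^2$ covering number at radius $r$.

**Lemma 7 (Chaining for Rademacher chaos; de la Peña and Giné, 1999, Corollary 5.1.8).** *If the functions in $\mathcal F$ are even and bounded by one, then*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i,j}\varepsilon_i\varepsilon_ja_ia_jf(x_i-x_j)\Big|\le C\|a\|_2^2\Big(1+\int_0^2\log\mathcal N(r)\,dr\Big).$$

The cited result is applied to the off-diagonal sum, using the measure with mass $a_i^2a_j^2/\|a\|_2^4$ at $x_i-x_j$. The diagonal contributes at most $\|a\|_2^2$.

**Lemma 8 (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).** *A VC-subgraph class of index $V$ that is bounded by $H\ge1$ satisfies $\log\mathcal N(r)\le CV\log(CH/r)$ for $0<r\le2$. For a fixed nondecreasing $f$, the class $\{x\mapsto f(\omega^Tx):\omega\in\mathbb R^d\}$ is VC-subgraph of index at most $d+2$.*

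**Lemma 9 (Bonami, 1970).** *If $f=\sum_Sc_S\prod_{i\in S}\varepsilon_i$ has real coefficients, then $(\mathbb Ef^4)^{1/2}\le\sum_S3^{|S|}c_S^2$.*

**Lemma 10 (Salem–Zygmund; Kahane, 1985, Chapter 6).** *For $m\ge2$, with probability at least $1-m^{-2}$,*
$$\sup_\theta\Big|\sum_{j=1}^m\varepsilon_je^{ij\theta}\Big|\le C\sqrt{m\log m}.$$

**Lemma 11 (Niles-Weed and Rigollet, 2022, Proposition 10 of the arXiv version).** *Fix $0<\theta\le1/10$. Let $n$ be sufficiently large and $M=\lceil C\theta^{-1}n\log n\rceil$, with $C$ a sufficiently large absolute constant. Let $u$ be the uniform distribution on $M$ points, and consider the distributions $q$ on these points with $\|q-u\|_2^2\le9/M$. For every test of $\|q-u\|_1\le2\theta$ against $\|q-u\|_1\ge1/2$ based on $n$ samples from $q$, the two worst-case error probabilities sum to at least a positive absolute constant.*

That bound is proved by comparing two mixtures, so it also applies to randomized tests.
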